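\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}

\title{One Identity for Five Estimators in Master Protocol Trials with Re-enrollment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a master protocol trial with re-enrollment, a participant may be randomized several times, with probabilities that depend on the participant's history. Wan et al.\ (2026) established the joint asymptotic normality of the estimated arm means for five weighting and post-stratification methods in such trials, through five derivations. We give one short proof for all five. Each estimator is exactly an augmented inverse probability weighted estimator with the known weights and a suitable fitted value. A single identity then splits its error into the average of its influence function and two negligible terms. The argument uses no delta method, no identification formula for post-stratification, and no linearization of stratum means. It allows arbitrary re-enrollment, misspecified and nonparametric working models, and unbounded weights. We also state the regularity conditions implicit in the theorem, with examples showing that those on parametric models and on weight moments cannot be omitted.
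\end{abstract}

\noindent\textbf{Keywords:} Augmentation; Covariate adjustment; Influence function; Platform trials; Post-stratification.

\section{Introduction}

Master protocols let several treatments share one trial infrastructure and one control arm \citep{woodcock}. The arms open to a participant, and the chance of receiving each, vary with eligibility and calendar time. Some trials also invite participants back for another randomization. The analysis must then handle unequal assignment probabilities, correlated outcomes, and a decision to return that may depend on unmeasured factors.

For trials with one episode per participant, \citet{qian} defined the entire concurrently eligible (ECE) population and studied weighting and post-stratification estimators. \citet{wan} extended this work to re-enrollment, with a per-episode estimand of the kind discussed by \citet{kahan}. Their Theorem~1 gives the limiting distributions of five estimators. Its proof establishes two identification formulas and then linearizes each estimator in turn. Each stratified estimator is split into within-stratum and between-stratum parts, and each covariate-adjusted estimator has its own remainder analysis.

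Connections among such estimators have a long history. Augmented weighting is due to \citet{rrz}, and \citet{tsiatis} used it to describe covariate-adjusted estimators up to asymptotic equivalence. Post-stratification is a regression estimator in survey sampling \citep{sarndal}. An average of fitted values equals its augmented version when the weighted residuals sum to zero \citep{firth,kang,robins07}; see \citet{sloczynski} and \citet{bofill} for recent equivalences of this type. Closest to our argument is the ``$Z$-calibration'' of \citet{bannick}, which adds stratum-specific mean residuals to a working model in a one-episode trial. We take this device from that literature and use it as a method of proof.

Our contribution is a simpler proof of the theorem of \citet{wan}. We move every random normalization of the weights into the fitted values. An error in a fitted value enters the estimator only after multiplication by one minus the weight, a factor that randomization centers at zero. Consistency of the stratum means is therefore enough, and their influence functions never have to be computed. The five influence functions in the theorem turn out to be one formula.

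Section~\ref{sec:setup} reviews the design and the estimand. Section~\ref{sec:est} presents the estimators and the theorem, and Section~\ref{sec:disc} compares the two proofs. Web Appendix~A contains the complete proof, and Web Appendix~B gives two examples concerning the regularity conditions.

\section{Motivating Trial, Setup, and Estimand}\label{sec:setup}

\subsection{The SIMPLIFY trial}

The example behind the framework of \citet{wan} is SIMPLIFY \citep{simplify}, whose two substudies each tested stopping one cystic fibrosis therapy. A participant on both therapies could finish one substudy and then join the other. There were thus at most two episodes, and the nonzero assignment probabilities were $1/8$, $1/4$, $3/8$ and $1/2$, depending on baseline therapy, enrollment window and the earlier substudy.

\subsection{Setup}

Individual $i\in\{1,\dots,n\}$ attends $T_i\le T$ episodes, with $T$ fixed, and has observed data $R_i$. At episode $t\le T_i$, the treatment is $A_{i,t}\in\{1,\dots,J\}$ and the outcome is $Y_{i,t}$. The history $\mathcal F_{i,t-1}$ consists of the baseline covariates of episodes $1,\dots,t$ and the substudies, treatments and outcomes of earlier episodes. It includes the randomization variables $Z_{i,t}$ and the adjustment covariates $X_{i,t}$. With $\bar A_{i,t}=(A_{i,1},\dots,A_{i,t})$, the potential outcomes satisfy $Y_{i,t}=Y_{i,t}^{(\bar A_{i,t})}$.

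\begin{assumption}[Sequential Treatment Randomization]\label{as:rand}
Given $\mathcal F_{i,t-1}$ and $T_i\ge t$: (i) $A_{i,t}$ is independent of $Y_{i,t}^{(\bar A_{i,t-1},j)}$ for each feasible arm $j$; (ii) $A_{i,t}=j$ with known probability $\pi_j^t(Z_{i,t})\in[0,1]$ for each arm $j$.
\end{assumption}

Nothing is assumed about who re-enrolls or about the dependence among one individual's outcomes.

\subsection{Estimand}

Fix arms $j$ and $k$. Membership in the episode-$t$ ECE population is indicated by
\[
I_{jkt}(i)=I\{T_i\ge t,\ \pi_j^t(Z_{i,t})>0,\ \pi_k^t(Z_{i,t})>0\},
\]
and we call the person-episode $(i,t)$ \emph{eligible} when $I_{jkt}(i)=1$. For any quantity $V=(V_{i,t})$ defined on eligible person-episodes, write
\[
\M_nV=\frac1n\sum_{i=1}^n\sum_{t=1}^T I_{jkt}(i)V_{i,t},
\qquad
\M V=\E\sum_{t=1}^T I_{jkt}(i)V_{i,t}.
\]
When $V_{i,t}$ is a fixed function of the data of individual $i$, $\M_nV$ is an ordinary average over $n$ individuals. The law of large numbers and the central limit theorem apply to it whatever the dependence across episodes.

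Put $p=\M1=\sum_t\Prob(I_{jkt}(i)=1)$ and $Y^*_{i,t}=Y_{i,t}^{(\bar A_{i,t-1},j)}$. The per-episode added-effect estimand is $\boldsymbol\vartheta_{jk}=(\theta_{jk},\theta_{kj})^\top$, where
\[
\theta_{jk}=\frac1p\sum_{t=1}^T\Prob(I_{jkt}(i)=1)\,\E\{Y^*_{i,t}\mid I_{jkt}(i)=1\}=\frac{\M Y^*}{p}.
\]
We write definitions and conditions for the first component. Those for the second follow by exchanging $j$ and $k$.

\section{Estimation and Inference}\label{sec:est}

\subsection{Estimation}

\subsubsection{Weighting}

On eligible person-episodes, let $w_{i,t}=I(A_{i,t}=j)/\pi_j^t(Z_{i,t})$, and let $\hat\mu_{i,t}=\hat\mu_{jkt}(X_{i,t})$ be the prediction of a working model. The model may be misspecified and may be fitted to all of the data. The inverse probability weighting (IPW) estimator and its stabilized (SIPW) and augmented (AIPW) versions are
\[
\hat\theta^{\rm ipw}_{jk}=\frac{\M_n(wY)}{\M_n1},\qquad
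\hat\theta^{\rm sipw}_{jk}=\frac{\M_n(wY)}{\M_nw},\qquad
\hat\theta^{\rm aipw}_{jk}=\frac{\M_n\{w(Y-\hat\mu)+\hat\mu\}}{\M_n1}.
\]

\subsubsection{Stratification}

For the other two estimators, each episode's ECE population is divided, according to the history, into finitely many fixed strata on which $\pi_j^t$ and $\pi_k^t$ are constant. Let $G_{i,t}$ be the stratum label. We identify the stratum $c=(t,h)$ with the eligible person-episodes at episode $t$ having $G_{i,t}=h$. Suppose it has $n_c$ members, of which $n_{cj}$ receive arm $j$, and let $n_{jk}=n\M_n1$. The adjusted post-stratification (APS) estimator is
\begin{equation}\label{eq:aps}
\hat\theta^{\rm aps}_{jk}=\frac1{n_{jk}}\sum_c\Bigg\{\frac{n_c}{n_{cj}}\sum_{(i,t)\in c}I(A_{i,t}=j)(Y_{i,t}-\hat\mu_{i,t})+\sum_{(i,t)\in c}\hat\mu_{i,t}\Bigg\}.
\end{equation}
Setting $\hat\mu=0$ gives the post-stratification (PS) estimator $\hat\theta^{\rm ps}_{jk}$. Episodes and strata of probability zero are ignored. An estimator may be given any value when one of its denominators vanishes.

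\subsection{Asymptotic Theory}

Let $\|f\|_t^2=\E\{I_{jkt}(i)f^2(X_{i,t})\}$. Here and in $\M$, a fitted function is held fixed while the expectation is taken over a new individual. Let $N(s,\mathcal D,Q)$ be the least number of $L_2(Q)$ balls of radius $s$ that cover a class $\mathcal D$. For an envelope $F$ of $\mathcal D$, the uniform entropy integral is
\[
\mathcal J(\mathcal D,F)=\int_0^1\sup_{Q:\,\|F\|_Q>0}\sqrt{\log N(s\|F\|_Q,\mathcal D,Q)}\,ds .
\]
Throughout, $Q$ is a finitely supported probability measure and $\|\cdot\|_Q$ is the $L_2(Q)$ norm.

\begin{assumption}[Stability]\label{as:stab}
For each $t$ there is a function $\mu_{jkt}$ with $\|\mu_{jkt}\|_t<\infty$ such that $\Delta_t=\hat\mu_{jkt}-\mu_{jkt}$ satisfies $\|\Delta_t\|_t=o_p(1)$. Either the working model is finite-dimensional parametric, or it meets the following Donsker condition: a fixed class $\mathcal U_t$ contains $\mu_{jkt}$, contains $\hat\mu_{jkt}$ with probability tending to one, and satisfies
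\begin{equation}\label{eq:ent}
\int_0^1\sup_Q\sqrt{\log N(s,\mathcal U_t,Q)}\,ds<\infty .
\end{equation}
\end{assumption}

\citet{wan} state the two norm conditions without the factor $I_{jkt}(i)$, which implies the version above. Their statement leaves the following regularity conditions implicit.

\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item \emph{The objects in the theorem exist.} Individuals are independent draws from one distribution, $p>0$, $\M|Y^*|<\infty$, and the influence functions of the estimator under study have finite variance.
\item \emph{Working models are regular} (AIPW and APS only). Function classes are pointwise measurable: each has a countable subclass of measurable functions from which every member is obtained as the pointwise limit of a sequence. For a parametric model, $\Delta_t$ lies with probability tending to one in a fixed class $\mathcal D_t$ with envelope $F_t$, where $\|F_t\|_t<\infty$ and $\mathcal J(\mathcal D_t,F_t)<\infty$.
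\item \emph{The augmentation has a second moment} (AIPW only). For each $t$, the expectation $\E\{I_{jkt}(i)F_t^2(X_{i,t})/\pi_j^t(Z_{i,t})\}$ is finite, with $F_t$ read as $1$ under the Donsker condition.
\end{enumerate}

Condition (R2) covers any model that is Lipschitz in a bounded $d$-dimensional parameter with a square-integrable Lipschitz constant, because a grid on the parameter set gives covering numbers $O(s^{-d})$. Condition (R3) is automatic when the nonzero assignment probabilities are bounded away from zero, as in SIMPLIFY. The original proof relies on conditions of the same kind: it places parametric fits in a Donsker class, and its part c) uses a fourth moment of the weights. Web Appendix~B shows that the theorem is false if the parametric clause of (R2), or (R3), is simply dropped.

\begin{theorem}[\citealp{wan}, Theorem 1]\label{thm}
Suppose Assumption~\ref{as:rand} holds, together with Assumption~\ref{as:stab} for AIPW and APS, under the conventions (R1)--(R3). For $\star\in\{\mathrm{ipw},\mathrm{sipw},\mathrm{aipw},\mathrm{ps},\mathrm{aps}\}$,
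\[
\sqrt n(\hat{\boldsymbol\vartheta}^\star_{jk}-\boldsymbol\vartheta_{jk})\overset{d}{\to}
\mathcal N\Big(0,\ \mathrm{Var}\big\{(\phi^\star_{jk}(R_i),\phi^\star_{kj}(R_i))^\top\big\}\Big),
\]
where
\begin{equation}\label{eq:if}
\phi^\star_{jk}(R_i)=\frac1p\sum_{t=1}^T I_{jkt}(i)\big\{w_{i,t}(Y_{i,t}-m^\star_{i,t})+m^\star_{i,t}-\theta_{jk}\big\}.
\end{equation}
With $\nu_{jkt}(h)=\E(Y_{i,t}\mid A_{i,t}=j,G_{i,t}=h)$ and $\bar\mu_{jkt}(h)=\E\{\mu_{jkt}(X_{i,t})\mid G_{i,t}=h\}$, the five cases are:
\begin{enumerate}[label=\alph*),itemsep=0pt]
\item $m^{\rm ipw}_{i,t}=0$;
\item $m^{\rm sipw}_{i,t}=\theta_{jk}$;
\item $m^{\rm aipw}_{i,t}=\mu_{jkt}(X_{i,t})$;
\item $m^{\rm ps}_{i,t}=\nu_{jkt}(G_{i,t})$;
\item $m^{\rm aps}_{i,t}=\mu_{jkt}(X_{i,t})+\nu_{jkt}(G_{i,t})-\bar\mu_{jkt}(G_{i,t})$.
\end{enumerate}
\end{theorem}

Substituting a)--e) into \eqref{eq:if} gives the five influence functions displayed by \citet{wan}. For d) and e), note that $I_{jkt}(i)=\sum_hI(G_{i,t}=h)$ and that $\pi_j^t(Z_{i,t})=\Prob(A_{i,t}=j\mid G_{i,t}=h)$ on stratum $(t,h)$.

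The common form \eqref{eq:if} reflects a finite-sample fact. Every one of the five estimators equals $\M_n\{wY+(1-w)\hat m\}/\M_n1$ for a fitted value $\hat m$ that estimates $m^\star$. The proof in Web Appendix~A verifies this equality and then replaces $\hat m$ by $m^\star$.

\section{Discussion}\label{sec:disc}

One identity, equation \eqref{eq:key} below, takes the place of the five linearizations in \citet{wan}. Because the stratified estimators are rewritten with the known weights, they need no identification argument of their own and no balancing property of the propensity score. The stratum means need only the law of large numbers, so the within-stratum and between-stratum expansions disappear.

The fitted working model is handled once, in Proposition~\ref{prop:fit}, using the same textbook empirical process results as the original proof. The multiplier in that step never contains an estimated allocation fraction, and second moments suffice. For linear working models with consistent coefficient estimates, square-integrable covariates and bounded weights, even this step is elementary: the coefficient error factors out of $\M_n$, and the central limit theorem applies to what remains.

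Like the original, our proof depends on independence across individuals. Permuted blocks and minimization fall outside the theorem. The identity is algebraic and still holds under those schemes, but its terms would then require other limit theorems, such as those of \citet{bannick}.

\newpage
\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

\section*{Web Appendix A.}

We abbreviate $\theta=\theta_{jk}$, $\mu_{i,t}=\mu_{jkt}(X_{i,t})$ and $\Delta=\hat\mu-\mu$.

\subsection*{Proof of Proposition 1}

\begin{proposition}[Randomization]\label{prop:rand}
If $V_{i,t}$ is a function of $(\mathcal F_{i,t-1},Y^*_{i,t})$ with $\M|V|<\infty$, then $\M(wV)=\M V$. In particular, $\M w=p$ and $\M(wY)=p\theta$.
\end{proposition}

\begin{proof}
Given $T_i\ge t$, eligibility is determined by $\mathcal F_{i,t-1}$. On an eligible person-episode, Assumption~\ref{as:rand} says that $w_{i,t}$ has conditional mean one given $(\mathcal F_{i,t-1},Y^*_{i,t})$. Take iterated expectations and sum over $t$. The last claim uses $wY=wY^*$.
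\end{proof}

\subsection*{Proof of Proposition 2}

Assign to each estimator a working model and a finite collection of \emph{cells} of eligible person-episodes:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & No cells & One cell containing all & The strata $(t,h)$\\
\midrule
$\hat\mu=\mu=0$ & IPW & SIPW & PS\\
$\hat\mu,\mu$ as in Assumption~\ref{as:stab} & AIPW & & APS\\
\bottomrule
\end{tabular}
\end{center}
Let $1_c$ indicate cell $c$. Add to the working model its weighted mean residual in each cell:
\begin{align*}
\hat m&=\hat\mu+\sum_c\hat a_c1_c, & \hat a_c&=\frac{\M_n\{1_cw(Y-\hat\mu)\}}{\M_n(1_cw)},\\
m&=\mu+\sum_ca_c1_c, & a_c&=\frac{\M\{1_cw(Y-\mu)\}}{\M(1_cw)}.
\end{align*}
Since $\M(1_cw)=\M1_c>0$ and $\M1>0$, all sample denominators are positive with probability tending to one. We work on that event.

\begin{proposition}[Common form]\label{prop:form}
For each of the five estimators, $m=m^\star$ and
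\begin{equation}\label{eq:form}
\hat\theta^\star_{jk}=\frac{\M_n\{w(Y-\hat m)+\hat m\}}{\M_n1}.
\end{equation}
\end{proposition}

\begin{proof}
With no cells, both claims are definitions. Otherwise the cells partition the eligible person-episodes, and the choice of $\hat a_c$ gives $\M_n\{w(Y-\hat m)\}=0$. The right side of \eqref{eq:form} is then $\M_n\hat m/\M_n1$.

For SIPW, $\hat m$ is the constant $\hat\theta^{\rm sipw}_{jk}$, and $m=\M(wY)/\M w=\theta$.

For PS and APS, $\pi_j^t$ is constant on $c=(t,h)$ and cancels from $\hat a_c$. Thus $\hat a_c$ is the arm-$j$ sample mean of $Y-\hat\mu$ in $c$, and $\M_n\hat m/\M_n1$ is \eqref{eq:aps}. The same cancellation gives $\M(1_cwY)/\M(1_cw)=\nu_{jkt}(h)$, while Proposition~\ref{prop:rand} gives $\M(1_cw\mu)/\M(1_cw)=\bar\mu_{jkt}(h)$. Hence $a_c=\nu_{jkt}(h)-\bar\mu_{jkt}(h)$, as required.
\end{proof}

\subsection*{Proof of Proposition 3}

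This step concerns only AIPW and APS. It uses two textbook facts about an i.i.d.\ sample with law $P$ and empirical measure $P_n$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A pointwise measurable class $\mathcal D$ with envelope $F$ is $P$-Donsker if $PF^2<\infty$ and $\mathcal J(\mathcal D,F)<\infty$ (\citealp{vw}, Theorem~2.5.2; for measurability, \citealp{kosorok}, Proposition~8.11).
\item If $\hat f$ lies in a fixed $P$-Donsker class with probability tending to one and $P\hat f^2=o_p(1)$, then $(P_n-P)\hat f=o_p(n^{-1/2})$ \citep[Lemma~19.24]{vdv}.
\end{enumerate}

\begin{proposition}[Fitted model]\label{prop:fit}
If $g_{i,t}$ is a fixed function of $R_i$ with $|g_{i,t}|\le1+w_{i,t}$, then
\[
(\M_n-\M)(g\Delta)=o_p(n^{-1/2})\qquad\text{and}\qquad\M(g\Delta)=o_p(1).
\]
\end{proposition}

\begin{proof}
It suffices to treat one episode. Drop the indices, write $I=I_{jkt}(i)$ and $\pi=\pi_j^t(Z_{i,t})$, and set $g=0$ when $I=0$. Take a class $\mathcal D$ and envelope $F$ as in (R2). Under the Donsker condition, the last paragraph of this proof supplies such a pair with $F$ almost surely bounded on $\{I=1\}$.

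Conditioning on the history gives $\E(g^2F^2)\le4\E(IF^2/\pi)$. This is finite by (R3) for AIPW, and because $\pi$ takes finitely many positive values on $\{I=1\}$ for APS. Next we use a standard change of measure \citep[see][]{andrews}. Given $Q$ with $\|g\|_Q>0$, let $Q'$ be the law of $X$ under $g^2\,dQ/\|g\|_Q^2$. Then $\|gf\|_Q=\|g\|_Q\|f\|_{Q'}$ for every $f$, so $\mathcal J(g\mathcal D,|g|F)\le\mathcal J(\mathcal D,F)$. By (F1), $g\mathcal D$ is Donsker. When $\Delta\in\mathcal D$, every $K>0$ gives
\[
\E(g^2\Delta^2)\le K^2\|\Delta\|_t^2+\E\big(g^2F^2\,1_{\{|g|>K\}}\big).
\]
Letting $n\to\infty$ and then $K\to\infty$ shows that $\E(g^2\Delta^2)=o_p(1)$. The first claim follows from (F2), and the second from Jensen's inequality.

It remains to obtain an envelope from \eqref{eq:ent}, which does not mention one. Put $\mathcal U=\mathcal U_t-\mu_{jkt}$, $L=\sup_QN(1,\mathcal U,Q)<\infty$ and $C=2(L+1)$. No $L+1$ members of $\mathcal U$ are pairwise more than $C$ apart in supremum norm. Otherwise, taking $Q$ uniform on one witnessing point per pair would put them more than $C/(L+1)=2$ apart in $L_2(Q)$, contrary to the definition of $L$. A maximal separated family therefore yields a cover of $\mathcal U$ by at most $L$ closed supremum-norm balls of radius $C$, with centers $f_r$. Every member of $\mathcal U$ in the $r$th ball has $\|\cdot\|_t$ norm at least $\|(|f_r|-C)_+\|_t$. Discard the balls for which this bound is positive. Since $\|\Delta\|_t=o_p(1)$, the remaining balls contain $\Delta$ with probability tending to one. Let $F=C+\max_r|f_r|$, the maximum being over the remaining centers. Then $F\ge1$ everywhere, and $F\le2C$ almost surely on $\{I=1\}$. Let $\mathcal D$ consist of the members of $\mathcal U$ truncated to $[-F,F]$. Truncation leaves the remaining balls unchanged, preserves pointwise measurability, and increases no distance. So $\Prob(\Delta\in\mathcal D)\to1$, and $\mathcal J(\mathcal D,F)<\infty$ by \eqref{eq:ent}.
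\end{proof}

\subsection*{Proof of Theorem 1}

\begin{proof}
Write $\hat\theta=\hat\theta^\star_{jk}$ and insert $\hat m=m+\Delta+\sum_c(\hat a_c-a_c)1_c$ into \eqref{eq:form}. This gives the exact identity
\begin{equation}\label{eq:key}
(\M_n1)(\hat\theta-\theta)=\frac pn\sum_{i=1}^n\phi^\star_{jk}(R_i)+\M_n\{(1-w)\Delta\}+\sum_c(\hat a_c-a_c)\,\M_n\{(1-w)1_c\}.
\end{equation}
By Proposition~\ref{prop:rand}, $p\,\E\phi^\star_{jk}(R_i)=\M(wY)-p\theta+\M\{(1-w)m\}=0$.

The second term on the right of \eqref{eq:key} vanishes for IPW, SIPW and PS. For AIPW and APS it is $o_p(n^{-1/2})$ by Proposition~\ref{prop:fit} with $g=1-w$, because $\M\{(1-w)\Delta\}=0$ by Proposition~\ref{prop:rand}.

The third term is absent for IPW and AIPW. For SIPW it equals $(\hat\theta-\theta)\M_n(1-w)$, and moving it to the left replaces $\M_n1$ by $\M_nw$. For PS and APS, $(1-w)1_c$ is bounded and $\M\{(1-w)1_c\}=0$, so $\M_n\{(1-w)1_c\}=O_p(n^{-1/2})$. Moreover,
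\[
\hat a_c=\frac{\M_n\{1_cw(Y-\mu)\}-\M_n(1_cw\Delta)}{\M_n(1_cw)}\overset{p}{\to}a_c
\]
by the law of large numbers and, for APS, Proposition~\ref{prop:fit} with $g=1_cw$. As there are finitely many strata, the third term is $o_p(n^{-1/2})$.

Both $\M_n1$ and $\M_nw$ converge in probability to $p>0$, and the first term is $O_p(n^{-1/2})$ by (R1). In all five cases, therefore,
\[
\sqrt n(\hat\theta^\star_{jk}-\theta_{jk})=\frac1{\sqrt n}\sum_{i=1}^n\phi^\star_{jk}(R_i)+o_p(1).
\]
The same expansion holds with $j$ and $k$ exchanged. The bivariate central limit theorem and Slutsky's lemma complete the proof.
\end{proof}

\section*{Web Appendix B.}

These examples explain the conventions (R2) and (R3) and are not used in the proof. In both, $T=1$, there are two arms, $X=Z$ is uniform on $(0,1)$, all potential outcomes are zero, and $\mu_{jk1}=\mu_{kj1}=\hat\mu_{kj1}=0$. The estimand and the influence functions are then zero, so the conclusion of Theorem~\ref{thm} would be $\sqrt n\,\hat\theta^{\rm aipw}_{jk}=o_p(1)$.

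\subsection*{A parametric model must be regular}

Let $\pi_j^1=1/2$, and let $\hat\mu_{jk1}$ be the indicator of the finite set $\{X_{i,1}:A_{i,1}=j\}$. The finite subsets of $(0,1)$ can be indexed by one real number, so this model is literally one-dimensional. The fitted function is zero almost everywhere, so it is stable. Yet $\hat\theta^{\rm aipw}_{jk}=-n^{-1}\sum_iI(A_{i,1}=j)$, which converges to $-1/2$.

\subsection*{AIPW needs a moment condition on the weights}

Let $\pi_j^1(Z)=Z^2$, and let $\hat\mu_{jk1}$ be the constant $1/\log n$. Assumption~\ref{as:stab} holds with the class of constants in $[0,1]$, and so do (R1) and (R2), but (R3) fails. The weights have mean one and satisfy $\Prob(w_{i,1}>x)=x^{-3/2}/3$ for $x\ge1$. Hence $S_n=n^{-2/3}\sum_i(1-w_{i,1})$ converges in distribution to a nondegenerate stable law of index $3/2$ \citep[Section~XVII.5]{feller}. That law is continuous, so $\sqrt n\,|\hat\theta^{\rm aipw}_{jk}|=n^{1/6}|S_n|/\log n$ tends to infinity in probability.

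\end{document}
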